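\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\sc Proof}. }{\hfill\rule{2mm}{2mm}\medbreak}

\newcommand{\cF}{{\mathcal F}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\VB}{{\mathcal V}({\mathcal B})}
\newcommand{\Fix}[1]{\mathit{Fix}^{\alpha}_{#1}}
\newcommand{\Op}{\Psi^{\alpha}_{\cP}}
\newcommand{\St}{{\Psi'}^{\alpha}_{\cP}}

\title{A Short Proof of the Fixpoint Identities for Fitting Programs over Bilattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loyer, Spyratos and Stamate associate an operator with each Fitting program and each default value among false, true, unknown and inconsistent. Their main theorem consists of four identities linking the extreme fixpoints of this operator in the knowledge ordering to its extreme oscillation points in the truth ordering. We give a short proof of that theorem, for all four default values, over any complete bilattice with negation that satisfies the infinitary interlacing conditions. A single four-line calculation yields both the monotonicity properties of the operator and the identities themselves. We use neither distributivity nor a representation of the bilattice as a product, and the only result we quote is the Knaster--Tarski theorem, including its usual iterative form.
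\end{abstract}

\section{Introduction}

The rules of a logic program may leave the values of some atoms open, and a semantics has to supply a default for them. Loyer, Spyratos and Stamate \cite{lss} make this default a parameter $\alpha$, ranging over Belnap's values \cite{belnap}: false ($\cF$), true ($\cT$), unknown ($\cU$) and inconsistent ($\cI$). For a program $\cP$ they define an operator $\St$ on valuations, and call its fixpoints the $\alpha$-fixed models of $\cP$.

Four valuations bound this family of models. In the knowledge ordering, there are a least model $\Fix{\cU}$ and a greatest model $\Fix{\cI}$. In the truth ordering, the bounds are two valuations $\Fix{\cF}$ and $\Fix{\cT}$ that the operator exchanges. As an example, take $\alpha=\cU$ and the program
\[
\cP\ \left\{
\begin{array}{lll}
\mbox{walk} & \leftarrow & \neg\,\mbox{drive}\\
\mbox{drive} & \leftarrow & \neg\,\mbox{walk}\\
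\mbox{wet} & \leftarrow & \mbox{walk}\wedge\mbox{rain}
\end{array}
\right.
\]
No rule defines rain, which therefore receives the default value. The four valuations are shown in Table~1.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Valuation & walk & drive & rain & wet\\
\hline
$\Fix{\cF}$ & $\cF$ & $\cF$ & $\cU$ & $\cF$\\
\hline
$\Fix{\cT}$ & $\cT$ & $\cT$ & $\cU$ & $\cU$\\
\hline
$\Fix{\cU}$ & $\cU$ & $\cU$ & $\cU$ & $\cU$\\
\hline
$\Fix{\cI}$ & $\cI$ & $\cI$ & $\cU$ & $\cF$\\
\hline
\end{tabular}

\medskip
Table 1 -- {\it The four extreme valuations of $\cP$ for $\alpha=\cU$}
\end{center}

The last two rows are the meet and join of the first two in the knowledge ordering. The first two are the meet and join of the last two in the truth ordering. The main theorem of \cite{lss}, Theorem~3 there, says that this holds for every program and every $\alpha$. The case $\alpha=\cF$ is due to Fitting \cite{family}. It connects Van Gelder's description of the well-founded semantics by alternating fixpoints \cite{vg} with Przymusinski's description by three-valued stable models \cite{prz}.

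In this paper we derive the theorem from the familiar one-line proof that $\cF\otimes\cT=\cU$. That proof uses only the way in which the four constants compare with each other. It therefore applies unchanged to the four extreme fixpoints of any map that is monotonic in both orderings. We apply it twice. The first application, to the map whose iteration defines $\St$, gives the monotonicity properties of $\St$, which \cite{lss} obtains by transfinite induction. The second, to $\St\circ\St$, gives the theorem. We keep the assumptions of completeness, infinitary interlacing and negation made in \cite{lss}, and do not need the distributive laws also assumed there.

Section~2 fixes the terminology. Section~3 defines the operators and contains the whole proof. Section~4 compares it with earlier arguments and records what it owes to them, and Section~5 concludes.

\section{Preliminaries}

\subsection{Bilattices}

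Bilattices were introduced by Ginsberg \cite{ginsberg}, and the interlacing conditions by Fitting (see \cite{semantics}).

\begin{definition}
A complete bilattice is a set with two orderings, the truth ordering $\leq_t$ and the knowledge ordering $\leq_k$, each making it a complete lattice. We write $\wedge,\vee,\cF,\cT$ for the meet, join, bottom and top of $\leq_t$, and $\otimes,\oplus,\cU,\cI$ for those of $\leq_k$.

The bilattice is interlaced if $\wedge,\vee,\otimes,\oplus$ are monotonic in both orderings. It satisfies the infinitary interlacing conditions if the same is true of meets and joins of arbitrary indexed families. A negation is an involution $\neg$ that reverses $\leq_t$ and preserves $\leq_k$.
\end{definition}

Throughout, $\cB$ is a complete bilattice with negation that satisfies the infinitary interlacing conditions. A {\em valuation} maps ground atoms to $\cB$. With orderings and operations defined atom by atom, the valuations form a complete interlaced bilattice $\VB$.

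\subsection{Fitting programs}

\begin{definition}[\cite{family,lss}]
Formulas are obtained from literals and constants in $\cB$ by means of $\wedge,\vee,\otimes,\oplus,\exists,\forall$. A Fitting program $\cP$ consists of finitely many clauses $R(x_1,\dots,x_n)\leftarrow\phi$, at most one for each predicate $R$, where $\phi$ is a formula with no free variables other than $x_1,\dots,x_n$.
\end{definition}

Each ground atom is thus the head of at most one ground instance of a clause. Ground literals of the built-in equality predicate have fixed values, and we count them as constants.

\subsection{Fixpoints}

We quote one classical result \cite{tarski,cousot}.

\medskip
\noindent{\bf Knaster--Tarski theorem.}
{\it A monotonic map $h$ on a complete lattice has a least fixpoint, which lies below every $x$ with $h(x)\leq x$. This fixpoint is the eventual value of the increasing transfinite sequence that starts at the bottom, applies $h$ at successor stages and takes joins at limit stages. The dual statements hold for the greatest fixpoint.}

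\begin{definition}
A map $h$ from a complete bilattice to itself is doubly monotonic if it is monotonic in both orderings. In that case, $h_\cF$ and $h_\cT$ denote its least and greatest fixpoints under $\leq_t$, and $h_\cU$ and $h_\cI$ its least and greatest fixpoints under $\leq_k$.
\end{definition}

\section{The fixpoint identities for Fitting programs}

Fix a Fitting program $\cP$ over $\cB$ and a value $\alpha\in\{\cF,\cT,\cU,\cI\}$.

\subsection{Consequence operators}

The definitions in this subsection are those of \cite{lss}. For valuations $v,w$ and a closed formula $\phi$, the value $v\triangle w(\phi)$ is computed by giving each positive literal $A$ the value $v(A)$ and each negative literal $\neg A$ the value $\neg w(A)$. Constants and connectives are read in $\cB$, and $\exists,\forall$ are read as $\bigvee,\bigwedge$ over the closed terms.

\begin{definition}
For a ground atom $A$, put $\Op(v,w)(A)=v\triangle w(\phi)$ if $A\leftarrow\phi$ is a ground instance of a clause of $\cP$, and $\Op(v,w)(A)=\alpha$ if there is no such instance.
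\end{definition}

\begin{proposition}\label{syntax}
The valuation $\Op(v,w)$ is monotonic in $v$ under both orderings. In $w$, it is monotonic under $\leq_k$ and anti-monotonic under $\leq_t$.
\end{proposition}

\begin{proof}
As functions of $(v,w)$, the constants and the values $v(A)$ and $\neg w(A)$ have these properties. The connectives and quantifiers preserve them, by the interlacing conditions. Hence every $v\triangle w(\phi)$ has them, as does the constant $\alpha$.
\end{proof}

\begin{definition}
For a valuation $w$, let $h^w$ be the map $x\mapsto\Op(x,w)$. The valuation $\St(w)$ is the eventual value of the sequence in which $a_0$ is constantly $\alpha$, $a_{n+1}=h^w(a_n)$, and $a_\lambda$, for a limit ordinal $\lambda$, combines the $h^w(a_n)$ with $n<\lambda$ by $\bigvee$, $\bigwedge$, $\bigoplus$ or $\bigotimes$, according as $\alpha$ is $\cF$, $\cT$, $\cU$ or $\cI$.
\end{definition}

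By Proposition~\ref{syntax}, $h^w$ is doubly monotonic. The sequence above is its Knaster--Tarski sequence from $a_0$: the latter is monotone, so shifting its terms by one does not affect a limit stage. Thus the definition says that
\begin{equation}\label{def}
\St(w)=(h^w)_\alpha .
\end{equation}
Ordinals play no further part.

\subsection{Doubly monotonic maps}

\begin{lemma}\label{four}
If $h$ is a doubly monotonic map on a complete interlaced bilattice, then
\[
h_\cU=h_\cF\otimes h_\cT,\qquad
h_\cI=h_\cF\oplus h_\cT,\qquad
h_\cF=h_\cU\wedge h_\cI,\qquad
h_\cT=h_\cU\vee h_\cI .
\]
\end{lemma}

\begin{proof}
All four elements are fixpoints of $h$. So $h_\cU$ and $h_\cI$ lie between $h_\cF$ and $h_\cT$ under $\leq_t$, while $h_\cF$ and $h_\cT$ lie between $h_\cU$ and $h_\cI$ under $\leq_k$. These comparisons give the equalities below and, by interlacing, the inequalities:
\[
\begin{array}{ccccccccc}
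h_\cU&=&h_\cF\otimes h_\cU&\leq_t&h_\cF\otimes h_\cT&\leq_t&h_\cU\otimes h_\cT&=&h_\cU,\\[2pt]
h_\cI&=&h_\cF\oplus h_\cI&\leq_t&h_\cF\oplus h_\cT&\leq_t&h_\cI\oplus h_\cT&=&h_\cI,\\[2pt]
h_\cF&=&h_\cU\wedge h_\cF&\leq_k&h_\cU\wedge h_\cI&\leq_k&h_\cF\wedge h_\cI&=&h_\cF,\\[2pt]
h_\cT&=&h_\cU\vee h_\cT&\leq_k&h_\cU\vee h_\cI&\leq_k&h_\cT\vee h_\cI&=&h_\cT.
\end{array}
\]
Each line ends where it began, so all its terms are equal.
\end{proof}

It follows that an inequality between two maps, in either ordering, passes to all four extreme fixpoints.

\begin{lemma}\label{compare}
Let $g$ and $h$ be doubly monotonic maps on a complete interlaced bilattice, and let $\leq$ be either ordering. If $g(x)\leq h(x)$ for all $x$, then $g_\beta\leq h_\beta$ for every $\beta\in\{\cF,\cT,\cU,\cI\}$.
\end{lemma}

\begin{proof}
Let $p,q$ be the least and greatest fixpoints of $g$ under $\leq$, and $p',q'$ those of $h$. From $g(p')\leq h(p')=p'$ and $q=g(q)\leq h(q)$, the Knaster--Tarski theorem gives $p\leq p'$ and $q\leq q'$. This settles two values of $\beta$. For each of the other two, Lemma~\ref{four} gives $g_\beta=p*q$ and $h_\beta=p'*q'$, with the same operation $*\in\{\wedge,\vee,\otimes,\oplus\}$. By interlacing, $p*q\leq p'*q'$.
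\end{proof}

\subsection{The bounds of the family of $\alpha$-fixed models}

A map $f$ {\em oscillates} between $x$ and $y$ if $f(x)=y$ and $f(y)=x$. Such elements $x\leq_t y$ are its {\em extreme oscillation points} if both members of every oscillating pair lie between them under $\leq_t$. The following statement is Theorem~3 of \cite{lss}, together with the existence of the valuations that occur in it.

\begin{theorem}\label{main}
Let $\cP$ be a Fitting program over a complete bilattice with negation that satisfies the infinitary interlacing conditions, and let $\alpha\in\{\cF,\cT,\cU,\cI\}$. Then $\St$ has a least fixpoint $\Fix{\cU}$ and a greatest fixpoint $\Fix{\cI}$ under $\leq_k$, and extreme oscillation points $\Fix{\cF}\leq_t\Fix{\cT}$. These are the four extreme fixpoints of $\St\circ\St$, and
\[
\begin{array}{lllll}
\Fix{\cU}&=&\Fix{\cF}&\otimes&\Fix{\cT},\\[2pt]
\Fix{\cI}&=&\Fix{\cF}&\oplus&\Fix{\cT},\\[2pt]
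\Fix{\cF}&=&\Fix{\cU}&\wedge&\Fix{\cI},\\[2pt]
\Fix{\cT}&=&\Fix{\cU}&\vee&\Fix{\cI}.
\end{array}
\]
\end{theorem}

\begin{proof}
Write $f=\St$. By Proposition~\ref{syntax}, $v\leq_k w$ implies $h^v\leq_k h^w$ pointwise, and $v\leq_t w$ implies $h^w\leq_t h^v$ pointwise. By (\ref{def}) and Lemma~\ref{compare}, $f$ preserves $\leq_k$ and reverses $\leq_t$. Hence $g=f\circ f$ is doubly monotonic.

Let $S$ be the set of fixpoints of $g$. Then $f$ maps $S$ to $S$ and is its own inverse there. Being a bijection of $S$ that preserves $\leq_k$, it fixes the $\leq_k$-least element $g_\cU$ and the $\leq_k$-greatest element $g_\cI$. Being a bijection of $S$ that reverses $\leq_t$, it exchanges $g_\cF$ and $g_\cT$. Since $S$ contains every fixpoint of $f$ and both members of every oscillating pair, the four required valuations exist and are given by $\Fix{\beta}=g_\beta$. The identities are Lemma~\ref{four} for $g$.
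\end{proof}

\section{Comparing the proofs}

We know of two earlier routes to identities of this kind.

\medskip
\noindent{\it Through intervals.}
The proof in \cite{lss}, which follows Fitting \cite{family}, has the following steps after Proposition~\ref{syntax}.
\begin{enumerate}
\item The monotonicity properties of $\St$ are proved by comparing two iteration sequences in a transfinite induction (Theorem~1 there).
\item The oscillation points are supplied by a lemma of Yablo \cite{yablo}.
\item Three lemmas, using distributivity and the decomposition $x=(x\wedge\cU)\oplus(x\vee\cU)$, show that $a\leq_t b\leq_t c$ implies $a\otimes c\leq_k b$. Three dual implications are also needed.
\item A monotonic map and its square are shown to have the same extreme fixpoints.
\item The identities are proved in three parts, the first of which checks that $\Fix{\cF}\otimes\Fix{\cT}$ and $\Fix{\cF}\oplus\Fix{\cT}$ are fixpoints.
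\end{enumerate}
Distributivity is known to be dispensable in step~3 (see \cite{avron,nice}), and we do not claim its removal as new. That improvement alone leaves the other steps in place. In our proof, the four lines of Lemma~\ref{four} replace steps~3 and~5 together, and no operator is ever evaluated at a meet or join of fixpoints. Step~1 becomes a consequence of the same four lines. Steps~2 and~4 reduce to the remark that $f$ is an involution of~$S$.

\medskip
\noindent{\it Through coordinates.}
Every bounded interlaced bilattice is isomorphic to a product of two lattices \cite{avron}. In a product one can separate an operator into components and compute with those. Products are the setting of approximation fixpoint theory \cite{dmt} (see also \cite[Section~5]{ce}), and Charalambidis et al.\ \cite{cckr} base their generalization of Fitting's constructions on an extended representation theorem. To reach Theorem~\ref{main} in this way, one must establish the representation, show that the operators separate, and compare their fixpoints componentwise. Our proof has none of these steps. The calculation in Lemma~\ref{four} is exactly as long as the verification of $\cF\otimes\cT=\cU$ and its three duals.

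\medskip
The ingredients of our proof have precedents. Identities between the extreme fixpoints in the two orderings go back to Fitting \cite{truth,semantics,family}, and we claim no novelty for the statement of Lemma~\ref{four}. The calculation in its proof is the standard one for the four constants, and appears in that role in \cite[Lemma~3]{lss}. Squaring an anti-monotonic operator is the device of \cite{yablo,vg}, and the third part of the proof in \cite{lss} uses the monotonicity of the square in both orderings for the last two identities. What we add is the application of the calculation for the constants directly to the fixpoints, and the deduction of the monotonicity properties of $\St$ from its result.

\section{Conclusion}

Over a complete bilattice with negation and infinitary interlacing, the four identities of Loyer, Spyratos and Stamate hold for the same reason as the corresponding identities between $\cF$, $\cT$, $\cU$ and $\cI$. The syntax of programs, the negation and the infinitary conditions enter only through Proposition~\ref{syntax}. The proof therefore applies to any two-argument operator on a complete interlaced bilattice that has the monotonicity properties listed in that proposition.

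\begin{thebibliography}{99}
\footnotesize

\bibitem{avron} {\sc Avron}, A., {\it The Structure of Interlaced Bilattices}, Math. Structures Comput. Sci., 6:287--299, 1996.

\bibitem{belnap} {\sc Belnap}, N. D., Jr, {\it A Useful Four-Valued Logic}, in: J. M. Dunn and G. Epstein (eds.), Modern Uses of Multiple-Valued Logic, Reidel, Dordrecht, 1977.

\bibitem{ce} {\sc Carayol}, A. and {\sc \'Esik}, Z., {\it An Analysis of the Equational Properties of the Well-Founded Fixed Point}, arXiv:1511.09423.

\bibitem{cckr} {\sc Charalambidis}, A., {\sc Chatziagapis}, G., {\sc Kostopoulos}, B. and {\sc Rondogiannis}, P., {\it Non-monotone Fixpoint Theory Based on the Structure of Weak Bilattices}, in: Proceedings of the 21st International Conference on Principles of Knowledge Representation and Reasoning, 2024.

\bibitem{cousot} {\sc Cousot}, P. and {\sc Cousot}, R., {\it Constructive Versions of Tarski's Fixed Point Theorems}, Pacific J. Math., 82:43--57, 1979.

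\bibitem{dmt} {\sc Denecker}, M., {\sc Marek}, V. and {\sc Truszczy\'nski}, M., {\it Approximations, Stable Operators, Well-Founded Fixpoints and Applications in Nonmonotonic Reasoning}, in: J. Minker (ed.), Logic-Based Artificial Intelligence, Kluwer, 127--144, 2000.

\bibitem{truth} {\sc Fitting}, M. C., {\it Bilattices and the Theory of Truth}, J. Philos. Logic, 18:225--256, 1989.

\bibitem{semantics} {\sc Fitting}, M. C., {\it Bilattices and the Semantics of Logic Programming}, J. Logic Programming, 11:91--116, 1991.

\bibitem{family} {\sc Fitting}, M. C., {\it The Family of Stable Models}, J. Logic Programming, 17:197--225, 1993.

\bibitem{nice} {\sc Fitting}, M. C., {\it Bilattices Are Nice Things}, in: T. Bolander, V. F. Hendricks and S. A. Pedersen (eds.), Self-Reference, CSLI Publications, 2006.

\bibitem{ginsberg} {\sc Ginsberg}, M. L., {\it Multivalued Logics: a Uniform Approach to Reasoning in Artificial Intelligence}, Computational Intelligence, 4:265--316, 1988.

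\bibitem{lss} {\sc Loyer}, Y., {\sc Spyratos}, N. and {\sc Stamate}, D., {\it Computing and Comparing Semantics of Programs in Multi-valued Logics}, arXiv:cs/0002013, 2000.

\bibitem{prz} {\sc Przymusinski}, T. C., {\it Well-Founded Semantics Coincides with Three-Valued Stable Semantics}, Fund. Inform., 13:445--463, 1990.

\bibitem{tarski} {\sc Tarski}, A., {\it A Lattice-Theoretical Fixpoint Theorem and Its Applications}, Pacific J. Math., 5:285--309, 1955.

\bibitem{vg} {\sc Van Gelder}, A., {\it The Alternating Fixpoint of Logic Programs with Negation}, in: Proceedings of the Eighth Symposium on Principles of Database Systems, ACM, 1--10, 1989.

\bibitem{yablo} {\sc Yablo}, S., {\it Truth and Reflection}, J. Philos. Logic, 14:297--349, 1985.

\end{thebibliography}
\end{document}
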